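# Nearly Monotone Missing Data: Minimax Rates and Disjoint Self-Censoring Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact monotonicity can both create and destroy identifiability in graphical missing data models, but real missingness patterns are seldom exactly monotone. We study how accurately the full law can be estimated from $n$ observations when monotonicity is violated with probability of order $\epsilon$. The variables take finitely many values, and the target law is positive but otherwise unrestricted.

For every missing data DAG without self-censoring edges, the minimax risk is at least of order $\min\{1,(n\epsilon^\kappa)^{-1/2}\}$, where $\kappa$ is the largest number of disjoint self-censoring paths at one response indicator. This rate is attained in every such graph if each response probability is a function of the recorded history times a function of the parent variables. We also find the exact rate when the violations may depart from this product form by bounded amounts.

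Without the product form, we determine the rates of all time-homogeneous first-order dropout models. For dropout graphs without colluders or self-censoring edges, the exponent of $\epsilon$ is at most one when each indicator depends on an unbroken run of preceding indicators, but otherwise it can be half the number of visits. Some full laws are nonidentifiable for every fixed $\epsilon$ and yet can be estimated consistently as $\epsilon\to0$.

## 1 Introduction

Missingness is monotone when one measurement is a prerequisite for another. In actual studies such rules have exceptions. A few dropouts return for a later visit, and a few participants attend an examination without having returned the questionnaire that should precede it.

In graphical missing data models (Mohan et al., 2013), these exceptions matter. When all patterns have positive probability, the full law is identifiable exactly when the graph has no self-censoring edges and no colluders (Bhattacharya et al., 2020; Nabi et al., 2020). Tikka and Karvanen (2025) showed that exact monotonicity changes this conclusion in both directions: a colluder can become harmless, and a *self-censoring path* becomes an obstacle. Identifiability therefore jumps when the probability of an exception moves from zero to an arbitrarily small positive value. A sample of fixed size cannot detect such a change, so identifiability alone does not tell us what can be learned from nearly monotone data.

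In this paper we answer that question in terms of minimax risk, for finite state spaces and an unrestricted target law. Our main result, Theorem 1, gives the exact rate for every graph under a product form of the response probabilities, with bounded departures allowed where monotonicity is violated. It holds uniformly in the sample size, the violation probabilities and the sizes of the departures. In its simplest case, each additional disjoint self-censoring path multiplies the effective sample size by $\epsilon$. That lower bound needs no product form. We also obtain matching nonparametric bounds for several classes of graphs, including all time-homogeneous first-order dropout models.

The closest work besides Tikka and Karvanen (2025) is that of Phung et al. (2025), who give identification and imputation methods when some patterns have no support. Other recent graphical results assume positivity (Guo and Nabi, 2026; Karvanen, 2026). Outside graphical models, small propensity scores are known to slow estimation (Khan and Tamer, 2010), and Ma et al. (2024) derive minimax rates under contaminated missingness mechanisms. The use of a small subsample of nonrespondents goes back to Hansen and Hurwitz (1946). We are not aware of earlier minimax rates for missing data DAGs near the monotone boundary.

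Section 2 fixes the notation and Section 3 defines the models. Section 4 introduces the risk and examines the standard approach to nonmonotone data. Section 5 presents the main theorem, Section 6 gives the nonparametric results, and Section 7 concludes.

## 2 Notation and Definitions

There are $K$ *items*. Item $c$ consists of a partially observed variable $X_c^{(1)}$ and a response indicator $R_c$, and the variable is recorded exactly when $R_c=1$. Each variable takes finitely many values, and at least two. We write $x\in\mathcal X$ for a value of $\mathbf X^{(1)}$, $r\in\{0,1\}^K$ for a *pattern*, and $r_{<c}=(r_1,\ldots,r_{c-1})$. The *full law* is $p(x,r)$ and the *target law* is $p(x)$. The *observed data law* $Q$ is the law of the pattern and the recorded values. We leave out fully observed variables.

Let $\mathcal G$ be a missing data DAG (m-DAG), with the indicators numbered in a topological order. No indicator is a parent of a variable. We use $\mathcal G$ only to restrict the missingness mechanism. Define
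$$
P(c)=\{k: X_k^{(1)}\to R_c\},\qquad \mathrm{fa}(c)=\{c\}\cup\{i:R_i\to R_c\}.
$$
A *self-censoring edge* is an edge $X_c^{(1)}\to R_c$. A *colluder* is a structure $X_i^{(1)}\to R_c\leftarrow R_i$. The graph has neither exactly when $P(c)\cap\mathrm{fa}(c)=\emptyset$ for every $c$.

Some edges between indicators are marked as *nearly monotone*. If $R_m\to R_c$ is marked, we call $m$ a *prerequisite* of $c$. Under a pattern $r$, item $c$ is *closed* if one of its prerequisites is missing, and *open* otherwise. It is a *violation* if it is closed and $r_c=1$. In a *dropout graph*, the marked edges are exactly $R_1\to R_2\to\cdots\to R_K$.

## 3 Nearly Monotone Missing Data Models

Each item has a *level* $\epsilon_c\in[0,1]$, which we set to zero if the item has no prerequisites. We speak of a *common level* $\epsilon$ when all items with prerequisites have level $\epsilon$. Let $\epsilon_c(r)=\epsilon_c$ if $c$ is closed under $r$, and $\epsilon_c(r)=1$ otherwise. Write $\pi_c=p(R_c=1\mid r_{<c},x)$, and fix a positivity constant $0<\alpha\le 2^{-K-3}/|\mathcal X|$.

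**Definition 1.** A full law is *nearly monotone* if
$$
p(x)\ge\alpha\quad\text{and}\quad \alpha\,\epsilon_c(r)\le\pi_c\le(1-\alpha)\,\epsilon_c(r)\qquad\text{for all }x,r,c. \tag{1}
$$
The *nonparametric model* $\mathcal N$ consists of the nearly monotone laws in which each $\pi_c$ depends only on the parents of $R_c$ in $\mathcal G$.

Level zero gives local monotonicity in the sense of Tikka and Karvanen (2025). Level one gives the usual positivity assumption. The *weight* $w(r)$ of a pattern is the product of the levels of its violations. By (1),
$$
\alpha^{K+1}w(r)\le p(x,r)\le w(r). \tag{2}
$$

Our second model reflects the distinction between contact and cooperation in surveys (Groves and Couper, 1998). Whether a subject is approached depends on what has been recorded so far. Whether the subject then responds depends on the variables themselves. Let $A_c(r)=\{i<c:r_i=1\}$. Choose $\gamma_c\in[0,\bar\gamma]$, where $\bar\gamma=\log(1/\alpha)$, and set $\gamma_c=0$ if $c$ has no prerequisites.

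**Definition 2.** The *separable model* $\mathcal S_\gamma$ consists of the nearly monotone laws for which
$$
\pi_c=s_c(x_{P(c)})\;e_c(r_{<c},x_{A_c(r)})\;\exp\{\eta_c(r_{<c},x)\}. \tag{3}
$$
Here $e_c=1$ when $r_{<c}=\mathbf 1$, $\eta_c=0$ when $c$ is open, and $|\eta_c|\le\gamma_c$ when $c$ is closed.

All three functions in (3) are unknown. The function $s_c$ is the propensity score after a complete history. The function $e_c$ may depend on the entire recorded history, so it absorbs the edges between indicators. Colluders are allowed.

The term $\eta_c$ is a sensitivity term in the spirit of Scharfstein et al. (1999). It lets violations depend on any variables, including missing ones. The choice $\gamma_c=\bar\gamma$ places no restriction beyond (1) on the response probability of a closed item, as is seen by taking $e_c=\epsilon_c$.

## 4 Minimax Risk in Missing Data Models

For a model $\mathcal M$, define
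$$
\mathrm{Risk}_n(\mathcal M)=\inf_{\hat p}\ \sup_{p\in\mathcal M}\ E\sum_{x,r}|\hat p(x,r)-p(x,r)|,
$$
where $\hat p$ is computed from $n$ independent observations from $Q$. The *target risk* is defined in the same way for $p(x)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$, the state spaces and $\alpha$. They never depend on $n$, the levels or $\gamma$. We use the conventions $1/0=\infty$ and $0^0=1$.

The standard identifying formula for nonmonotone data is based on odds ratios (Chen, 2007; Nabi et al., 2020). It uses only the *no self-censoring* assumption, which states that each $R_c$ is independent of $X_c^{(1)}$ given all other variables and indicators (Shpitser, 2016; Sadinle and Reiter, 2017; Malinsky et al., 2022). Let $\mathcal I$ be the set of nearly monotone laws that satisfy it. If $\mathcal G$ has no colluders or self-censoring edges, then $\mathcal N\subseteq\mathcal I$ (Nabi et al., 2020).

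**Proposition 1.** *If $w_{\min}=\min_r w(r)$ is positive, then*
$$
\mathrm{Risk}_n(\mathcal I)\asymp\min\{1,(nw_{\min})^{-1/2}\}.
$$

An analysis that relies on this assumption alone is thus limited by the rarest pattern. Under dropout with a common level, that pattern alternates between absence and attendance, and the effective sample size is $n\epsilon^{\lfloor K/2\rfloor}$. We next show how much is gained by using the graph. The proofs for Sections 4, 5 and 6 are in Appendices A, B and C.

## 5 Rates under Separability

We begin with an example. A study consists of a questionnaire (item 1), a clinic interview (item 2) and two tests (items 3 and 4). The questionnaire is a prerequisite for the interview, which is a prerequisite for each test. The abilities measured by the tests affect whether the questionnaire is returned, so $P(1)=\{3,4\}$.

To learn $s_1$, we need test results from subjects who did not return the questionnaire. The pattern $(0,1,1,1)$ supplies them through one violation. The pattern $(0,0,1,1)$ needs two violations and is rarer, but it does not rely on exceptional attendance at the interview. The following definition describes such choices in general.

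**Definition 3.** A *self-censoring path at $j$* is a directed path of nearly monotone edges from $R_j$ to some $R_k$ with $k\in P(j)$. Length zero is allowed and corresponds to a self-censoring edge. A *cut for $j$* is a set $C\subseteq\{j+1,\ldots,K\}$ that meets every self-censoring path at $j$. We write
$$
\epsilon_C=\prod_{c\in C}\epsilon_c,\qquad\gamma_C=\max_{c\in C}\gamma_c,
$$
with $\epsilon_\emptyset=1$ and $\gamma_\emptyset=0$.

**Theorem 1.** *For any m-DAG, any levels and any $\gamma$, put*
$$
b=\max_c\epsilon_c\gamma_c,\qquad
\rho_j=\min_{C\text{ a cut for }j}\Big\{(n\epsilon_C)^{-1/2}+\gamma_C\Big\},
$$
*with $\rho_j=\infty$ if there is no cut. Then*
$$
\mathrm{Risk}_n(\mathcal S_\gamma)\asymp\min\Big\{1,\ b+\max_j\rho_j\Big\}.
$$
*The target risk satisfies the same upper bound, and the same lower bound with $b$ omitted.*

The term $b$ is the cost of violations whose mechanism is unknown, and it vanishes under exact monotonicity. The terms $\rho_j$ are the cost of self-censoring paths, and they grow as violations become rare. In the example, with a common level and with $\gamma_3=\gamma_4=0$, the rate is
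$$
\epsilon\gamma_2+\min\big\{(n\epsilon)^{-1/2}+\gamma_2,\ (n\epsilon^2)^{-1/2}\big\},
$$
truncated at one. The best source of information therefore changes with the sample size.

The rate is easy to compute. For each threshold on the values $\gamma_c$, one finds a minimum vertex cut with weights $\log(1/\epsilon_c)$ among the items that do not exceed the threshold.

Call paths at $j$ *disjoint* if they share no vertex except $R_j$. Let $\kappa$ be the largest number of disjoint self-censoring paths at any one item.

**Corollary 1.** *Suppose that $\gamma=0$ and that there are no self-censoring edges. Then the risk and the target risk in $\mathcal S_0$ both have order $\min\{1,\max_j n_j^{-1/2}\}$, where*
$$
n_j=n\,p(R_j=0,\ R_{P(j)}=\mathbf 1)
$$
*may be evaluated at any $p\in\mathcal S_0$. With a common level $\epsilon$, this order is*
$$
\min\{1,(n\epsilon^\kappa)^{-1/2}\}.
$$

The quantity $n_j$ is the expected number of subjects for whom item $j$ is missing while all variables that affect its response are recorded. It can be estimated from the table of missingness patterns before any model is fitted.

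## 6 Rates without Separability

We now turn to the nonparametric model $\mathcal N$ with a common level $\epsilon$. Let $\kappa^*$ be the smallest number such that every item $j$ has a cut of at most that size whose members $c$ all satisfy $P(c)\subseteq\{1,\ldots,j-1\}$. If some item has no such cut, let $\kappa^*=\infty$.

**Theorem 2.** *Let $\mathcal G$ have no self-censoring edges, and let $\epsilon\in[0,1]$.*

*(a) We have $\mathrm{Risk}_n(\mathcal N)\gtrsim\min\{1,(n\epsilon^\kappa)^{-1/2}\}$. If some nearly monotone edge belongs to a colluder, then also $\mathrm{Risk}_n(\mathcal N)\gtrsim\epsilon$.*

*(b) If all edges between indicators are nearly monotone and $\kappa^*<\infty$, then $\mathrm{Risk}_n(\mathcal N)\lesssim\epsilon+(n\epsilon^{\kappa^*})^{-1/2}$.*

As an example, let $k\ge1$ and let item 1 be the prerequisite of items $2,\ldots,k+2$. Take $P(1)=\{3,\ldots,k+2\}$ and $P(2)=\{1\}$, with no other edges into indicators. There is a colluder and $\kappa=\kappa^*=k$, so the risk has order
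$$
\min\{1,\ \epsilon+(n\epsilon^k)^{-1/2}\}.
$$
The self-censoring paths prevent identification at $\epsilon=0$, and the colluder prevents it at every $\epsilon>0$. Nevertheless, the risk tends to zero whenever $\epsilon\to0$ and $n\epsilon^k\to\infty$. Its smallest order is $n^{-1/(k+2)}$, attained at $\epsilon\asymp n^{-1/(k+2)}$.

More can be said for dropout graphs, where $\kappa\le1$. We say that the graph has *contiguous memory* if each set $\mathrm{fa}(c)$ is an interval of integers.

**Theorem 3.** *Let $\mathcal G$ be a dropout graph without colluders or self-censoring edges, and let $\epsilon\in(0,1]$.*

*(a) Under contiguous memory, $\mathrm{Risk}_n(\mathcal N)\asymp\min\{1,(n\epsilon^\kappa)^{-1/2}\}$.*

*(b) In general, $\mathrm{Risk}_n(\mathcal N)\lesssim\min\{1,(n\epsilon^{\lfloor K/2\rfloor})^{-1/2}\}$. For every even $K\ge4$, some such graph with $\kappa=1$ attains this order.*

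Part (a) replaces the exponent $\lfloor K/2\rfloor$ of Proposition 1 by at most one, however long the memory is. Part (b) shows that separability cannot simply be dropped from Corollary 1.

Finally, we allow colluders. A *time-homogeneous first-order dropout graph* has no edges between indicators other than $R_{c-1}\to R_c$, and it has
$$
P(c)=\{c+l:l\in L\}\cap\{1,\ldots,K\}
$$
for a set of lags $L\subseteq\{1-K,\ldots,K-1\}$. The lag $-1$ creates colluders, and a positive lag creates self-censoring paths.

**Theorem 4.** *Consider such a graph with $K\ge2$ and $\epsilon\in(0,1]$. If $0\in L$ or $\{-1,1\}\subseteq L$, then $\mathrm{Risk}_n(\mathcal N)\asymp1$. Otherwise the risk has the following order, truncated at one.*

| | $-1\notin L$ | $-1\in L$ |
|---|---|---|
| No positive lag | $n^{-1/2}$ | $n^{-1/2}+\epsilon$ |
| Some positive lag | $(n\epsilon)^{-1/2}$ | $(n\epsilon)^{-1/2}+\epsilon$ |

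The two basic examples of Tikka and Karvanen (2025, Figures 1 and 3a) have $K=2$, with $L=\{-1\}$ and $L=\{1\}$, respectively. In the first, the parametric rate survives exactly when $\epsilon=O(n^{-1/2})$. In the second, consistent estimation is possible exactly when $n\epsilon\to\infty$. In the lower right cell both phenomena are present, and the best rate over all $\epsilon$ is $n^{-1/3}$.

## 7 Discussion

The jump in identifiability at exact monotonicity corresponds to a gradual change in statistical accuracy. A colluder on a nearly monotone edge causes an error at least proportional to the frequency of violations. Self-censoring paths make those same violations a necessary source of information. In the separable model, cuts of the self-censoring paths determine the rate for every graph. A practical consequence is that deleting the few nonmonotone records can remove the information that makes estimation possible.

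We have not determined the nonparametric rate for every m-DAG. Theorem 3(b) shows that it depends on more than self-censoring paths. Our constants depend on the number of items and on the state spaces, and the estimator used in the proofs takes the levels and sensitivity bounds as given. Independence restrictions on the target law preserve the upper bounds but may permit faster rates.

## A Proofs for Section 4

### A.1 Common tools

Consider two nearly monotone laws $p,p'$ with the same levels. Let
$$
h^2=\sum\big(\sqrt Q-\sqrt{Q'}\big)^2
$$
be the squared Hellinger distance between their observed data laws, so that $\|Q-Q'\|_1\le2h$. For a positive quantity $f$ associated with $p$, let $f'$ be its counterpart for $p'$. Put $df=\log f'-\log f$, and let $\|df\|$ be its largest absolute value. We use four standard facts.

**(T1)** The operator $d$ turns products into sums, and $d(\sum_i f_i)$ lies between $\min_i df_i$ and $\max_i df_i$.

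**(T2)** If an observable event $E$ contains an outcome with pattern $r$, and $w(r)>0$, then $|dQ(E)|\lesssim h/\sqrt{w(r)}$. This follows from (2) and $|\sqrt{Q(E)}-\sqrt{Q'(E)}|\le h$.

**(T3)** If $\|p-p'\|_1\le a_1h+a_0$ for all $p,p'\in\mathcal M$, then $\mathrm{Risk}_n(\mathcal M)\lesssim a_1n^{-1/2}+a_0$.

This is the minimum distance argument (Beran, 1977; Donoho and Liu, 1991). The empirical law $Q_n$ satisfies
$$
E\,h^2(Q_n,Q)\le E\sum_{Q>0}(Q_n-Q)^2/Q\lesssim1/n.
$$
Choose $\hat p\in\mathcal M$ whose observed data law minimizes the Hellinger distance to $Q_n$ up to $1/n$. Its observed data law is then within $2h(Q_n,Q)+1/n$ of $Q$.

**(T4)** If $p,p'\in\mathcal M$ and $nh^2\le1/4$, then $\mathrm{Risk}_n(\mathcal M)\gtrsim\|p-p'\|_1$. The same holds for the target laws and the target risk. This is Le Cam's two-point bound (Tsybakov, 2009, Chapter 2).

All lower bounds perturb one *baseline law* $p_0(x)\bar p(r)$. Split each state space into two nonempty parts, and let $\xi_i=\pm1$ indicate the part containing $x_i$. Under $p_0$ the variables are independent, each part has probability $1/2$, and the values within a part are equally likely. The law $\bar p(r)$ has response probabilities $\bar\pi_c=\epsilon_c(r)/4$.

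In every construction below, $p(x)\ge p_0(x)/4$ and $\bar\pi_c/2\le\pi_c\le2\bar\pi_c$, so (1) holds. We write $\delta_0\le1/8$ for a sufficiently small positive constant. The laws $p_0(x)(1\pm\delta_0n^{-1/2}\xi_1)\bar p(r)$ belong to all our models. By (T4), every risk and target risk is therefore $\gtrsim n^{-1/2}$.

### A.2 A recursion over patterns

Identify a pattern with its set $Z$ of missing items, and write $F_Z(x)=p(x,r)$. The next lemma is a quantitative form of the odds ratio and pattern recursions of Nabi et al. (2020) and Phung et al. (2025). It allows differences to be taken over only part of $Z$.

**Lemma 1.** *Suppose that all weights are positive and that $\emptyset\ne T\subseteq Z$. If*
$$
\Phi=\prod_{S\subseteq T}F_{Z\setminus S}^{(-1)^{|S|}}
$$
*does not depend on $x_Z$ under either law, then*
$$
\|dF_Z\|\lesssim h/\sqrt{w(Z)}+\max_{\emptyset\ne S\subseteq T}\|dF_{Z\setminus S}\|.
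$$

*Proof.* Write $F_Z=\Phi J$, where $J$ involves only the terms with $S\neq\emptyset$. Then $F_Z=J\sum_{x_Z}F_Z\big/\sum_{x_Z}J$. Apply (T1), and apply (T2) to the observable probability $\sum_{x_Z}F_Z$. ∎

The recursion starts from $\|dF_\emptyset\|\lesssim h$. Moreover, (2) gives
$$
\|F_Z-F_Z'\|_1\lesssim w(Z)\,\|dF_Z\|. \tag{4}
$$

**Proof of Proposition 1.** In $\mathcal I$, the ratio $F_Y/F_{Y\setminus\{i\}}$ does not depend on $x_i$ whenever $i\in Y$. Pairing terms shows that Lemma 1 applies with $T=Z$. Induction gives $\|dF_Z\|\lesssim h/\sqrt{w_{\min}}$, and (4) and (T3) give the upper bound.

For the lower bound we may assume $w_{\min}<1$. Choose $S$ with $w(S)=w_{\min}$. Its complement is nonempty. Put $\chi=\prod_{i\notin S}\xi_i$ and
$$
F_Z^\pm(x)=p_0(x)\,\bar p(Z)\,\big(1\pm\delta\chi\,1\{S\subseteq Z\}\big).
$$
The conditional odds of $R_i$ are unchanged for $i\notin S$. For $i\in S$ they change by a factor that does not involve $x_i$. Thus both laws lie in $\mathcal I$.

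If $Z$ strictly contains $S$, summation over $x_Z$ removes $\chi$. The observed data laws therefore differ only on the pattern $S$, and $h^2\lesssim\delta^2w_{\min}$. The full laws differ by $\gtrsim\delta$ on the pattern with all items missing. Apply (T4) with $\delta=\delta_0\min\{1,(nw_{\min})^{-1/2}\}$. ∎

## B Proofs for Section 5

### B.1 Cuts and patterns

**Lemma 2.** *(a) If $r_j=0$ and $r_{P(j)}=\mathbf 1$, then the violations after $j$ form a cut for $j$.*

*(b) For every cut $C$ for $j$, there is a pattern with $r_{<j}=\mathbf 1$, $r_j=0$ and $r_{P(j)}=\mathbf 1$ such that all violations belong to $C$, and every missing item other than $j$ is closed and lies outside $C$.*

*Proof.* In (a), each self-censoring path starts at a missing item and ends at a recorded one. The first recorded item on it is a violation.

In (b), let the missing items be $j$ and all items reachable from $j$ by nearly monotone paths that avoid $C$. None of them belongs to $P(j)$, since $C$ is a cut. An item outside $C$ with a missing prerequisite is itself reachable, so all violations belong to $C$. ∎

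### B.2 The upper bound

**Lemma 3.** *Let $p,p'\in\mathcal S_\gamma$ have fixed representations (3). For each $j$, let $C_j$ be a cut with $\epsilon_{C_j}>0$. Let $\beta_j\ge0$ bound $|\eta_c|$ and $|\eta_c'|$ for all $c\in C_j$, all $x$, and all patterns with $r_{<j}=\mathbf 1$. Then*
$$
\|p-p'\|_1\lesssim\Delta:=b+\max_j\big(h/\sqrt{\epsilon_{C_j}}+\beta_j\big).
$$

*Proof.* Steps 1–3 show by downward induction on $j$ that $\|ds_j\|\lesssim\Delta$. Step 4 then treats the full law.

*Step 1: choice of a pattern.* Let $\tau\in(0,1]$ be a constant to be chosen in Step 3. Enlarge the cut to $C=C_j\cup\{c>j:\epsilon_c>\tau\}$. Then $\epsilon_C\ge\tau^K\epsilon_{C_j}$, and every added item has $\gamma_c\le b/\tau$. Put
$$
D=h/\sqrt{\epsilon_C}+\beta_j+b/\tau+\max_{c>j}\|ds_c\|,
$$
where an empty maximum is zero. Until $\tau$ is chosen, no hidden constant depends on it.

Take the pattern $r$ that Lemma 2(b) associates with $C$, so that $w(r)\ge\epsilon_C$. Let $N$ and $M$ be the sets of recorded and missing items after $j$. Every $c\in M$ is closed and has $\epsilon_c\le\tau$. Evaluate all response probabilities along $r$, and define
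$$
o=\frac{1-s_j}{s_j},\qquad f_c=s_c\exp(\eta_c),\qquad u=\max_{c\in M}\|d(1-\pi_c)\|,\qquad\Theta=D+u.
$$
An item in $N$ is either open or belongs to $C$. Hence
$$
\|df_c\|\lesssim D\quad(c\in N),\qquad \|df_c\|\lesssim D+\gamma_c\quad(c\in M).
$$
The function $H(x)=p(x,R_{\le j}=\mathbf 1)$ equals $p(x,\mathbf 1)/\prod_{c>j}s_c$, so $\|dH\|\lesssim D$. For $c\ge j$,
$$
p(x,r_{\le c})=o\,B_c\prod_{i\in N,\,i\le c}e_i,
\qquad
B_c=H\prod_{i\in N,\,i\le c}f_i\prod_{i\in M,\,i\le c}(1-\pi_i),
$$
and $\|dB_c\|\lesssim\Theta$.

The factors $o$ and $e_i$ depend only on variables recorded under $r$. Take $c=K$, sum over the missing variables, and use (T1) and (T2). This gives
$$
\Big\|do+\sum_{i\in N}de_i\Big\|\lesssim\Theta. \tag{5}
$$

*Step 2: separating the terms in (5).* For $c>j$, define the observable quantity
$$
a_c=p(R_c=1\mid r_{<c},x_{A_c(r)}).
$$
The earlier factors $e_i$ are constant once $x_{A_c(r)}$ is fixed. Therefore
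$$
a_c=e_c\mu_c,\qquad \mu_c=\frac{\sum oB_{c-1}f_c}{\sum oB_{c-1}},
$$
where the sums run over all $x$ with the given value of $x_{A_c(r)}$.

Let $\omega_c$ be the largest value of $|do(x)-do(y)|$ over pairs with $x_{<c}=y_{<c}$. Since $o$ does not depend on missing variables, $\omega_c$ bounds the oscillation of $do$ within these sums. By (T1),
$$
\|d\mu_c\|\le\omega_c+2\|dB_{c-1}\|+\|df_c\|. \tag{6}
$$
For $c\in N$, (T2) applies to the numerator and the denominator of $a_c$, and gives $\|da_c\|\lesssim D$. Thus
$$
\|de_c\|\lesssim\Theta+\omega_c\qquad(c\in N).
$$
For $i\le c$, the function $e_i$ depends only on $x_{<c}$. Hence (5) implies
$$
\omega_c\lesssim\Theta+\sum_{i\in N,\,i>c}\|de_i\|.
$$
Applying the last two inequalities downward through $N$ gives $\|de_c\|\lesssim\Theta$ for every $c\in N$. Using (5) once more, we obtain
$$
\|do\|\lesssim\Theta. \tag{7}
$$

*Step 3: bounding $u$.* Let $c\in M$. Now (T2) applies to the numerator and the denominator of $1-a_c$, so $|a_c-a_c'|\lesssim D$. We have $\pi_c=a_cf_c/\mu_c$ and $a_c,a_c'\le\epsilon_c$. The ratio $f_c/\mu_c$ is bounded by a constant under both laws. By (6) and (7),
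$$
|\pi_c-\pi_c'|\lesssim D+\epsilon_c\|d(f_c/\mu_c)\|
\lesssim D+\epsilon_c(\Theta+\gamma_c)\lesssim D+\tau\Theta.
$$
Since $1-\pi_c$ and $1-\pi_c'$ are at least $\alpha$, it follows that
$$
u\le\Lambda\{D+\tau(D+u)\}
$$
for a constant $\Lambda\ge1$ that does not depend on $\tau$. Choose $\tau=1/(2\Lambda)$. Then $u\lesssim D$. As $s_j=1/(1+o)$, (7) gives $\|ds_j\|\le\|do\|\lesssim D$. With $\tau$ fixed, the induction hypothesis gives $D\lesssim\Delta$, which completes the induction.

*Step 4: the full law.* Let $V_c$ be the $\ell_1$ distance between the two laws of $(\mathbf X^{(1)},R_{\le c})$. Since $p(x)=p(x,\mathbf 1)/\prod_cs_c$, we have $V_0\lesssim\Delta$. With $G=p(x,r_{<c})$,
$$
V_c\le V_{c-1}+2\sum_{x,\,r_{<c}}G\,|\pi_c-\pi_c'|.
$$
Fix any recorded history $(r_{<c},x_{A_c(r)})$, and let sums run over the compatible values of $x$. The probabilities $q=e_c\sum Gf_c$ and $q'=e_c'\sum G'f_c'$ are observable. Because $e_c'f_c'\le1$,
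$$
|e_c-e_c'|\sum Gf_c\le|q-q'|+\sum|G-G'|+\sum G\,e_c'|f_c-f_c'|.
$$
By (1) and (3), $e_c'\lesssim\epsilon_c(r)$. Since $\eta_c$ and $\eta_c'$ vanish when $c$ is open,
$$
e_c'|f_c-f_c'|\lesssim\|ds_c\|+\epsilon_c\gamma_c\lesssim\Delta.
$$
Together with $|\pi_c-\pi_c'|\le|e_c-e_c'|f_c+e_c'|f_c-f_c'|$, these bounds give
$$
\sum G|\pi_c-\pi_c'|\lesssim|q-q'|+\sum|G-G'|+\Delta\sum G.
$$
Summing over the recorded histories yields $V_c\lesssim V_{c-1}+h+\Delta$. Since $h\le\Delta$, we conclude that $V_K\lesssim\Delta$. ∎

If all $\rho_j$ are finite, apply Lemma 3 to minimizing cuts with $\beta_j=\gamma_{C_j}$, and use (T3). Otherwise use the trivial bound $2$. This proves the upper bound in Theorem 1. The bound for the target risk follows by marginalization.

### B.3 The lower bound

*The term $\rho_j$.* If $P(j)=\emptyset$, then $\rho_j=n^{-1/2}$, which is covered by Appendix A.1. Otherwise put
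$$
\rho=\min\{1,\rho_j\},\qquad\delta=\delta_0\rho,\qquad\chi=\prod_{k\in P(j)}\xi_k.
$$
Start from the target laws $p_\pm(x)=p_0(x)(1\pm\delta\chi)$. We define the response probabilities in order, maintaining the form
$$
p_\pm(x,r_{<c})=p_0(x)\,\bar p(r_{<c})\,(1\pm t\chi),
$$
where $t\ge0$ depends only on $r_{<c}$ and initially equals $\delta$.

Call $c$ *active* if $c=j$, or if $c>j$ is closed and $\gamma_c\ge\rho/2$. For an inactive item, set $\pi_c=\bar\pi_c$, which leaves $t$ unchanged. For an active item, set
$$
\pi_c=\bar\pi_c/(1\pm t\chi).
$$
The new value of $t$ is then $0$ if $r_c=1$, and $t/(1-\bar\pi_c)$ if $r_c=0$.

Throughout, $t\le2^K\delta\le\rho/4$ when $\delta_0$ is small. At item $j$ we always have $t=\delta$, so the perturbation is part of $s_j$. At a later active item it is a term $\eta_c$ with $|\eta_c|\le2t\le\gamma_c$. Thus both laws belong to $\mathcal S_\gamma$.

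The observed data laws can differ on a pattern $r$ only if its final value of $t$ is positive and $r_{P(j)}=\mathbf 1$. The first condition forces $r_j=0$. By Lemma 2(a), the violations after $j$ form a cut $C$. None of them is active, because $t>0$, and so $\gamma_C<\rho/2$. The definition of $\rho_j$ now gives $(n\epsilon_C)^{-1/2}\ge\rho/2$. Hence
$$
\bar p(r)\le\epsilon_C\le4/(n\rho^2).
$$
It follows that $h^2\lesssim\delta^2/(n\rho^2)=\delta_0^2/n$. The target laws are at $\ell_1$ distance $2\delta$. By (T4), both risks are $\gtrsim\rho$.

*The term $b$.* We adapt the colluder construction of Bhattacharya et al. (2020). Let $m$ be a prerequisite of $c$. Change the baseline law only by setting
$$
\pi_c=\bar\pi_c(1\pm t\xi_m)\quad\text{when }r_m=0,\qquad t=\gamma_c/(4\bar\gamma). \tag{8}
$$
Both laws lie in $\mathcal S_\gamma$. Their observed data laws agree, because $x_m$ is summed out whenever the perturbation is present. The event $\{R_{<c}=\mathbf 0,R_c=1\}$ has probability $\gtrsim\epsilon_c$, so the full laws differ by $\gtrsim\epsilon_c\gamma_c$. By (T4), this completes the proof of Theorem 1. ∎

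**Proof of Corollary 1.** Lemma 2 and (2) give
$$
p(R_j=0,R_{P(j)}=\mathbf 1)\asymp\max_C\epsilon_C,
$$
where $C$ ranges over the cuts for $j$. This proves the first claim.

Menger's theorem states that the largest number of vertex-disjoint directed paths between two vertex sets equals the smallest size of a vertex set that meets all such paths (Schrijver, 2003, Theorem 9.1). Apply it to the nearly monotone edges, from the items with prerequisite $j$ to the items in $P(j)$. It shows that the smallest size of a cut for $j$ equals the largest number of disjoint self-censoring paths at $j$. ∎

## C Proofs for Section 6

**Proof of Theorem 2.** (a) With $\gamma=0$, only item $j$ is active in the first construction of Appendix B.3. Both laws then belong to $\mathcal N$, and Menger's theorem gives the first bound. If $m$ is a prerequisite of $c$ and $m\in P(c)$, construction (8) with $t=1/4$ also lies in $\mathcal N$. This gives the second bound.

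(b) Let $p\in\mathcal N$. An open item has all its indicator parents equal to one, so $\pi_c=s_c$. For a closed item with $P(c)\subseteq A_c(r)$, take $e_c=\pi_c/s_c$ and $\eta_c=0$. For any other closed item, take $e_c=\epsilon_c$ and a suitable $\eta_c$ with $|\eta_c|\le\bar\gamma$.

This is a representation (3) with $b\lesssim\epsilon$. For the cuts in the definition of $\kappa^*$, Lemma 3 applies with $\beta_j=0$, and (T3) gives the bound. If $\epsilon=0$ and $\kappa^*>0$, there is nothing to prove. ∎

**Proof of Theorem 3.** (a) The lower bound is Theorem 2(a). For the upper bound, note that $F_Z$ is $p(x)$ times one factor for each item $c$, and that this factor depends only on $Z\cap\mathrm{fa}(c)$ and $x_{P(c)}$. In the product $\Phi$ of Lemma 1, the term $p(x)$ cancels. So does every factor with $T\not\subseteq\mathrm{fa}(c)$. The lemma therefore applies whenever
$$
T\subseteq\mathrm{fa}(c)\ \Longrightarrow\ P(c)\cap Z=\emptyset\qquad\text{for all }c. \tag{9}
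$$
We have $w(Z)=\epsilon^{v(Z)}$, where $v(Z)$ counts the maximal runs of consecutive integers in $Z$ that do not contain $K$.

Take $T=\{\min Z,\max Z\}$. An interval that contains $T$ contains $Z$, and $P(c)\cap\mathrm{fa}(c)=\emptyset$, so (9) holds. The recursion visits only intersections of $Z$ with intervals, and each of these has at most $v(Z)+1$ violations. Thus $\|dF_Z\|\lesssim h\,\epsilon^{-(v(Z)+1)/2}$. By (4), $\|p-p'\|_1\lesssim h/\sqrt\epsilon$.

If $\kappa=0$, every member of $P(c)$ precedes the interval $\mathrm{fa}(c)$. Then (9) holds with $T=\{\min Z\}$. The recursion now removes only the smallest remaining element, which never increases $v$. Hence $\|dF_Z\|\lesssim h/\sqrt{w(Z)}$ and $\|p-p'\|_1\lesssim h$. In both cases (T3) gives the result.

(b) The upper bound follows from Proposition 1, since $\mathcal N\subseteq\mathcal I$ and $w_{\min}=\epsilon^{\lfloor K/2\rfloor}$.

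For the lower bound, let $K=2m\ge4$. For $c<K$, let the parents of $R_c$ be $X_K^{(1)}$ and all earlier indicators. Let the parents of $R_K$ be the odd-numbered indicators and the even-numbered variables before $K$. This dropout graph has no colluders or self-censoring edges, and $\kappa=1$.

Put $\zeta=\xi_2\xi_4\cdots\xi_{K-2}$. Let $U$ be the set of histories $r_{<K}$ in which all odd-numbered items are missing. Let $U'$ be $U$ without the alternating history $(0,1,0,\ldots,1,0)$. For $\delta\le1/8$, define
$$
p_\pm(x,r_{<K})=p_0(x)\,(1+\xi_K\zeta/2)\,\bar p(r_{<K})\,\big(1\pm\delta\xi_K1\{r_{<K}\in U'\}\big).
$$
Set $\pi_K=(\epsilon/4)(1\mp2\delta\zeta)$ on $U$, and $\pi_K=\bar\pi_K$ elsewhere. The conditional law of $R_{<K}$ depends on $x$ only through $\xi_K$, so both laws lie in $\mathcal N$.

Outside $U$ the two laws agree. On $U'$, one of the variables in $\zeta$ is missing, and averaging over it gives
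$$
(1\pm\delta\xi_K)\,E\big[(1+\xi_K\zeta/2)(1\mp2\delta\zeta)\big]
=(1\pm\delta\xi_K)(1\mp\delta\xi_K)=1-\delta^2. \tag{10}
$$
Hence the observed probabilities with $R_K=1$ agree. For $R_K=0$ we also average over $x_K$, and obtain the factor $1-\epsilon(1-\delta^2)/4$ under both laws.

Only the alternating history remains, and it has weight $\epsilon^{m-1}$. On its continuation with $R_K=1$, the weight is $\epsilon^m$ and the relative difference between the laws is $O(\delta)$. On its continuation with $R_K=0$, the relative difference is $O(\epsilon\delta)$. Therefore $h^2\lesssim\delta^2\epsilon^m$.

The history with all items missing belongs to $U'$ and has weight one, so the full laws differ by $\gtrsim\delta$. Apply (T4) with $\delta=\delta_0\min\{1,(n\epsilon^m)^{-1/2}\}$. ∎

**Proof of Theorem 4.** If $0\in L$, item 1 has no cut. The first construction of Appendix B.3 with $\gamma=0$ then gives a constant lower bound.

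If $\{-1,1\}\subseteq L$, items 1 and 2 form the criss-cross structure of Nabi and Bhattacharya (2023). We need a version of their nonidentifiability result that is uniform in $\epsilon$. Put $t=1/8$ and $\delta=3t/4$, and define
$$
p_\pm(x)=p_0(x)(1+\xi_1\xi_2/2)(1\pm\delta\xi_2),\qquad
\pi_1=\frac1{4(1\pm\delta\xi_2)}.
$$
Set $\pi_2=(\epsilon/4)(1\mp2t\xi_1)$ when $r_1=0$, and keep all other response probabilities at their baseline values. The two laws agree on $R_1=1$. On $R_1=0$,
$$
p_\pm(x,R_1=0)=\tfrac34\,p_0(x)(1+\xi_1\xi_2/2)(1\pm t\xi_2).
$$
Calculation (10), with $(\xi_1,\xi_2,t)$ in place of $(\zeta,\xi_K,\delta)$, shows that the observed probabilities agree for both values of $R_2$. The target laws differ by a constant, so the risk has order one.

In the remaining cases, all lower bounds follow from Theorem 2(a). If $-1\notin L$, there are no colluders, and Theorem 3(a) gives the upper bound. If $-1\in L$ and there is no positive lag, Theorem 2(b) applies with $\kappa^*=0$.

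It remains to treat the case $-1\in L$ and $0,1\notin L$. Let $s_c$ and $\lambda_c\le\epsilon$ be the response probabilities of item $c$ when it is open and closed, and put $o_c=(1-s_c)/s_c$. Since $F_{\{K\}}=o_KF_\emptyset$ and $o_K$ does not depend on $x_K$, we have $\|do_K\|\lesssim h$.

For $j<K$, the patterns $\{j,j+1\}$ and $\{j+1\}$ have identical factors after item $j+1$. Hence
$$
F_{\{j,j+1\}}=o_j\,\frac{1-\lambda_{j+1}}{1-s_{j+1}}\,F_{\{j+1\}}.
$$
Here $o_j$ depends on neither $x_j$ nor $x_{j+1}$, and $s_{j+1}$ does not depend on $x_{j+1}$. Also $|\log(1-\lambda_{j+1})|\lesssim\epsilon$. Up to a factor $\exp\{O(\epsilon)\}$, the odds $o_j$ therefore equal
$$
\frac{\sum_{x_j,x_{j+1}}F_{\{j,j+1\}}}{\sum_{x_j}(1-s_{j+1})^{-1}\sum_{x_{j+1}}F_{\{j+1\}}}.
$$
Both patterns have weight at least $\epsilon$. By (T1) and (T2),
$$
\|do_j\|\lesssim h/\sqrt\epsilon+\epsilon+\|do_{j+1}\|.
$$
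Downward induction shows that all $s_c$, and hence the target law, differ between $p$ and $p'$ by $\lesssim h/\sqrt\epsilon+\epsilon$. The functions $\lambda_c$ differ by at most $\epsilon$. Thus $\|p-p'\|_1\lesssim h/\sqrt\epsilon+\epsilon$, and (T3) completes the proof. ∎
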